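# Attention gain decides how much depth scaling a wide MoE needs for balanced routing at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how unbalanced the routers of a decoder-only Mixture of Experts (MoE) Transformer are at *random initialization*. The model has pre-norm blocks, causal softmax attention with rotary embeddings, hard top-$k$ routing and gated experts. Its width is sent to infinity first, and each input is a start token followed by i.i.d. tokens. An explicit ratio $\lambda$ of attention gain to expert variance controls the outcome. For $\lambda\neq1$, one formula gives the imbalance of the worst layer, up to subpolynomial factors, for every depth $L$, residual scale $\alpha\le1$, context length $T$, batch size $B$ and token collision probability $q$. If $\lambda<1$, depth scaling is unnecessary: the worst imbalance over all depths is $q+1/(BT)+T^{-2(1-\sqrt\lambda)}$, up to the same factors. If $\lambda>1$, the imbalance is polynomially small only until $L\alpha^2$ reaches an explicit power of $T$ or of $1/q$, whatever the batch size. SwiGLU experts with normalized gates and fan-in initialization lie in the second phase. Multiplying the attention branch by $1/(2\sqrt k)$ moves them to the first.

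## 1. Introduction

Wang, Hayou and Nalisnick [13], building on [14], argue that $1/\sqrt L$ residual scaling [4, 10] keeps a randomly initialized MoE balanced. They bound the variance of expert usage by the concentration of the hidden states. They then follow that concentration through depth with a scalar model, in which tokens are exchangeable and two coefficients are left free. This leaves open how unbalanced the actual decoder is, and when depth scaling is needed.

We answer both questions for the infinitely wide model of Sec. 1.1, away from one critical value of the attention gain. Our upper and lower bounds match up to subpolynomial factors and are uniform in depth.

The competition between attention and feed-forward blocks is known from analyses that track a single typical cosine [2, 3, 7], and from the stability theory of collapsed states for a fixed number of unmasked tokens [11]. Causal attention has been studied through linear rollouts and powers of the running-mean matrix [1, 5, 9]. We know of no earlier result that determines expert load in the nonlinear causal model jointly in depth, context length and batch size. We borrow the Gaussian limit of attention logits from [6], the Hermite expansion of routing from [13], and the running-mean kernels from [1]. The principle that a nonlinear front can move at the speed of its linearization goes back to [8].

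### 1.1. The decoder-only MoE

**Data.** A batch has $B$ independent sequences of length $T\ge2$. Each begins with the same start token, which occurs nowhere else, and continues with i.i.d. tokens of law $\pi$. Let $q=\sum_w\pi_w^2$. Vocabulary items have independent $\mathcal N(0,I_d)$ embeddings.

**Blocks.** For $\ell=0,\dots,L-1$,

$$H^\ell=X^\ell+\alpha\gamma\,\mathrm{Attn}(\mathrm{LN}(X^\ell)),\qquad X^{\ell+1}=H^\ell+\alpha\,\mathrm{MoE}(\mathrm{LN}(H^\ell)).\tag{1}$$

Here $\mathrm{LN}(x)=\sqrt d\,x/\|x\|$, the residual scale is $\alpha\in(0,1]$, and $\gamma>0$ is the *attention gain*. All weight matrices are independent, with i.i.d. $\mathcal N(0,1/\text{fan-in})$ entries.

Attention is causal multi-head softmax attention with an output projection. A head of dimension $d_h$ has logits $\tau\langle\text{query},\text{key}\rangle/\sqrt{d_h}$, with $\tau\ge0$. Queries and keys carry rotary embeddings with frequencies $b^{-2n/d_h}$, $0\le n<d_h/2$, for a base $b>1$.

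There are $E$ experts, of which $1\le k<E$ are active:

$$\mathrm{MoE}(h)=\sum_{e=1}^E s_e(Ph)\,W_e^{(3)}\big[\phi(W_e^{(1)}h)\odot W_e^{(2)}h\big].\tag{2}$$

The gate vector $s(g)$ vanishes outside the top $k$ logits. On them it is the full softmax, or a softmax or sigmoid normalized to sum to one. The activation $\phi\not\equiv0$ is continuous with $|\phi(z)|\le|z|$, as in SwiGLU, GeGLU and ReGLU.

**Imbalance.** Let $u_e^\ell$ be the share of the $kBT$ assignments in block $\ell$ that go to expert $e$. We study

$$\mathcal I=\max_{0\le\ell<L}\ \lim_{\text{width}\to\infty}\ \mathbb E\sum_{e=1}^E\big(u^\ell_e-\tfrac1E\big)^2.\tag{3}$$

The expectation is over weights and data. In the limit, the head dimension, the number of heads and the expert width all diverge. The *architecture* $(E,k,s,\phi,\gamma,\tau,b)$ stays fixed.

For $Z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_E)$, put $m=\mathbb E\phi(Z)^2\,\mathbb E\|s(g)\|^2$ and $m_0=(\mathbb E\phi(Z))^2\|\mathbb Es(g)\|^2$. Then $0\le m_0<m\le1$. Define

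$$a=\frac{\gamma^2}{m},\qquad \mu=1-\frac{m_0}{m},\qquad \lambda=\frac a\mu=\frac{\gamma^2}{m-m_0},\qquad D_\ell=1+m\alpha^2\ell,\qquad D=D_L.\tag{4}$$

### 1.2. Causal attention amplifies shared content (a simplified analysis)

This subsection is heuristic, and the proofs do not rely on it. Let $U$ be the running-mean matrix, $(Uf)_i=\frac1i\sum_{i'\le i}f_{i'}$. While the cosines $C_{ij}$ between hidden states are small, they roughly obey

$$\frac{dC}{d\log D_\ell}\approx a\,UCU^\top-\mu C.$$

Since $U$ multiplies $i^{-\sigma}$ by about $1/(1-\sigma)$, a source lying below the profile $(ij)^{-\sigma}$ is amplified by at most about $D^{r(\sigma)}$, where

$$r(\sigma)=\Big(\frac{a}{(1-\sigma)^2}-\mu\Big)_+.\tag{5}$$

There are three sources.

- *Repeated tokens* contribute $q$, which corresponds to $\sigma=0$.
- *The start token* contributes $1/(ij)$, also across sequences. This allows any $\sigma<1$.
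- *The overlap of each token with itself* contributes $1/\max(i,j)$ within a sequence. This allows $\sigma\le1/2$.

This calculation ignores three difficulties. Cosines are not small at early positions. Normalization makes the true recursion non-monotone. Finally, a router has only $E$ rows, so the recursion stays random at infinite width.

## 2. One scaling law governs expert balance at initialization

Let $\Lambda=\min\{T,1/q\}$. We write $X\doteq Y$ if, for every $\epsilon>0$, there is a constant $c$ such that $c^{-1}\Lambda^{-\epsilon}Y\le X\le c\Lambda^\epsilon Y$ for all $L,\alpha,T,B,\pi$. The constant depends only on $\epsilon$ and the architecture.

**Theorem 1 (Scaling law for expert imbalance (Proof in App. D))** *In the model of Sec. 1.1, suppose $\lambda\ne1$. Let*

$$F_1=\inf_{0\le\sigma<1}T^{-2\sigma}D^{r(\sigma)},\qquad F_{1/2}=\min_{0\le\sigma\le1/2}T^{-2\sigma}D^{r(\sigma)}.$$

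*Then*

$$\boxed{\ \mathcal I\doteq V:=\min\Big\{1,\ qD^{r(0)}+F_1+\frac{F_{1/2}}B\Big\}.\ }\tag{6}$$

The first term has the form predicted by the scalar model of [13], started from cosine $q$ with its coefficients set to $\kappa_0=0$ and $\beta=1+a-\mu$. The other two terms depend on the order of the tokens.

**Theorem 2 (Two phases (Proof in App. D))** *Consider the same model.*

*(i) If $\lambda<1$, then for every $\alpha\in(0,1]$,*

$$\sup_{L\ge1}\mathcal I\ \doteq\ q+\frac1{BT}+T^{-2(1-\sqrt\lambda)}.\tag{7}$$

*(ii) If $\lambda>1$, let $\sigma_*$ be the root of $\lambda(1-3\sigma)=(1-\sigma)^3$ in $(0,1/3)$, and set*

$$\theta=\frac{(1-\sigma_*)^3}{a},\qquad D_c=\min\big\{T^\theta,\ q^{-1/(a-\mu)}\big\}.\tag{8}$$

*For each $\epsilon\in(0,1)$ there is a constant $c$, depending only on $\epsilon$ and the architecture, such that for every $B$:*

- *if $D\le D_c^{1-\epsilon}$, then $\mathcal I\le c\Lambda^{-1/c}$;*
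- *if $D\ge D_c$, then $\mathcal I\ge c^{-1}\Lambda^{-\epsilon}$;*
- *if $D\ge D_c^{1+\epsilon}$, then also $\mathcal I\ge1/(cB)$.*

## 3. Consequences for initializing a pre-training run

**Depth scaling works.** With $\alpha=1/\sqrt L$ we have $D\le2$. For any $\lambda\ne1$, Theorem 1 then gives $\mathcal I\doteq q+T^{-2}+1/(BT)$, the value for a single block. This proves the initialization claim of [13] for our model.

**A constant gain can replace it.** Take SwiGLU with normalized gates. Since $\phi(z)-\phi(-z)=z$, we have $\mathrm{Var}\,\phi(Z)>(\mathbb EZ\phi(Z))^2=1/4$. Also $\mathbb E\phi(Z)^2<1/2$ and $1/k\le\|s\|^2\le1$. Hence

$$2\gamma^2<\lambda<4k\gamma^2.$$

The default $\gamma=1$ is therefore supercritical. With $\gamma=1/(2\sqrt k)$ and $\alpha=1$, the imbalance tends to zero as $T\to\infty$ and $q\to0$, uniformly over all depths.

**Larger batches have limited effect.** Only the last term of (6) shrinks with $B$. In a very deep subcritical model, the shared start token leaves a floor of $T^{-2(1-\sqrt\lambda)}$, although its direct contribution is only $T^{-2}$. In a supercritical model, $D_c$ does not depend on $B$.

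**Scope.** The results concern initialization at infinite width, and say nothing about training or Muon. They identify exponents. The constants depend on the architecture, including the rotary base, and may be large. We do not treat $\lambda=1$, and we report no experiments.

## References

[1] B. D. Chowdhury. Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123, 2026.

[2] A. Cowsik, T. Nebabu, X.-L. Qi, and S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.

[3] A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them: A unified theory of signal propagation at initialisation. arXiv:2505.24333, 2025.

[4] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. In *AISTATS*, 2021.

[5] H. Herasimchyk, R. Labryga, T. Prusina, and S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837, 2026.

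[6] J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. In *ICML*, 2020.

[7] A. Kedia et al. Transformers get stable: An end-to-end signal propagation theory for language models. arXiv:2403.09635, 2024.

[8] A. Kolmogorov, I. Petrovsky, and N. Piskunov. Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique. *Bull. Univ. État Moscou*, A1:1–25, 1937.

[9] S. Li, Y. Tong, H. Wang, and T. Hu. Transformers are born biased: Structural inductive biases at random initialization and their practical consequences. arXiv:2602.05927, 2026.

[10] L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, and A. Lucchi. Signal propagation in transformers: Theoretical perspectives and the role of rank collapse. arXiv:2206.03126, 2022.

[11] M. Scardala, M. Romito, A. Agazzi, and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.

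[12] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[13] X. Wang, S. Hayou, and E. Nalisnick. Depth scaling and Muon enable balanced expert usage in MoE training. 2026.

[14] X. Wang, S. Hayou, and E. Nalisnick. The myth of expert specialization in MoEs: Why routing reflects geometry, not necessarily domain expertise. arXiv:2604.09780, 2026.

## Appendix A. Reduction to token cosines

Throughout, $c$ denotes positive constants that may change between lines. They depend only on the architecture and on exponents or tolerances fixed in advance. The same applies to $O(\cdot)$ and $\asymp$.

We identify a token with its position when its sequence is clear. In a pair $(i,j)$ the two tokens may belong to different sequences. The indices $i'$ and $j'$ range over the tokens visible to $i$ and $j$.

### A.1. The wide limit

For a Gram matrix $K$, write $C_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$. Let $\omega(n)=\int_0^1\cos(nb^{-u})\,du$. Given $K^\ell$, let $z$ be a centered Gaussian array with

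$$\mathbb E\,z_{ii'}z_{jj'}=\tau^2C^\ell_{ij}C^\ell_{i'j'}\,\omega\big((i-i')-(j-j')\big).\tag{9}$$

Let $S$ be its causal row-wise softmax, and define

$$\mathcal A_\ell(\Phi)_{ij}=\sum_{i',j'}\mathbb E_z[S_{ii'}S_{jj'}]\,\Phi_{i'j'},\qquad A^\ell=\mathcal A_\ell(C^\ell).$$

The weights of $\mathcal A_\ell$ are nonnegative and sum to one. Let $\varphi(\rho)=\mathbb E\phi(Z)\phi(Z')$ for standard Gaussians with correlation $\rho$.

**Lemma 3 (Wide limit)** *For a fixed batch, the normalized Gram matrices of $X^\ell$ and $H^\ell$ and the router logits converge jointly in law to the following Markov chain $(K^\ell,K^{\ell+1/2},g^\ell)$. Initially $K^0_{ij}$ is the indicator that $i$ and $j$ carry the same vocabulary item. Then*

$$K^{\ell+1/2}=K^\ell+m\alpha^2aA^\ell,\qquad K^{\ell+1}_{ij}=K^{\ell+1/2}_{ij}+m\alpha^2C^{\ell+1/2}_{ij}G^\ell_{ij}.\tag{10}$$

*Here $G^\ell_{ij}=m^{-1}\varphi(C^{\ell+1/2}_{ij})\langle s(g^\ell_i),s(g^\ell_j)\rangle$. Given the past, $g^\ell$ is centered Gaussian with covariance $C^{\ell+1/2}\otimes I_E$.*

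**Proof** The law of large numbers gives $K^0$. We induct over sublayers, conditioning on an input whose Gram matrix converges.

The logits of one head are normalized sums over $d_h/2$ independent rotary planes, with bounded fourth moments. Their covariance is a Riemann sum converging to (9), so the central limit theorem applies. The Gram matrix of the concatenated heads is an average of i.i.d. matrices with bounded second moments. Values are independent of logits and softmax is bounded and continuous, so this average tends to $A^\ell$. The independent output projection preserves this limit and has vanishing normalized inner products with the residual stream.

Router logits are exactly conditionally Gaussian. The hidden features of each expert have limiting Gram entries $C_{ij}\varphi(C_{ij})$. Independent down projections make different experts asymptotically orthogonal to each other and to the residual stream. Ties among one token's logits have probability zero, so the gates and selections converge too. ■

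By Mehler's formula, the covariance kernel of a square-integrable function of Gaussians is a power series in their correlation, with nonnegative coefficients. So $\varphi\ge0$ on $[0,1]$, and $\mathbb E[G^\ell_{ij}\mid\text{past}]=w(C^{\ell+1/2}_{ij})$ for such a series $w$, with $w(0)=1-\mu$ and $w(1)=1$. By monotonicity and convexity,

$$1-\mu\le w(\rho)\le1-\mu(1-\rho)\qquad(0\le\rho\le1).\tag{11}$$

All entries of $K^\ell$ are therefore nonnegative and nondecreasing in $\ell$. Since $E^{-2}\le\|s\|^2\le1$, we have $G_{ij}\le E^2$ and $G_{ii}\ge E^{-2}$. Hence, deterministically,

$$K^\ell_{ii}\asymp D_\ell,\qquad C^\ell_{ij}\ge c^{-1}\frac{D_v}{D_\ell}\,C^v_{ij}\quad(v\le\ell).\tag{12}$$

### A.2. One block

Let $\eta_\ell=m\alpha^2/D_\ell\le1/(\ell+1)$. Since $D_{\ell+1}=(1+\eta_\ell)D_\ell$,

$$\sum_{v\le u<\ell}\eta_u=\log(D_\ell/D_v)+O\big(1/(v+1)\big).$$

Put $h_{ij}=m\alpha^2/\sqrt{K^\ell_{ii}K^\ell_{jj}}=O(\eta_\ell)$. The same quantity at $\ell+\frac12$ is $h'_{ij}=h_{ij}+O(\eta_\ell^2)$. The MoE sublayer multiplies $C^{\ell+1/2}_{ij}$ by $e^Y$, where

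$$Y=\log(1+h'_{ij}G_{ij})-\tfrac12\log(1+h'_{ii}G_{ii})-\tfrac12\log(1+h'_{jj}G_{jj})=O(\eta_\ell).$$

Let $\xi^\ell_{ij}=Y-\mathbb E[Y\mid\text{past}]$, a martingale difference of size $O(\eta_\ell)$. Expanding the logarithms gives

$$C^{\ell+1}_{ij}=\frac{C^\ell_{ij}+ah_{ij}A^\ell_{ij}}{\sqrt{(1+ah_{ii}A^\ell_{ii})(1+ah_{jj}A^\ell_{jj})}}\ \exp\Big\{h_{ij}w(C^{\ell+1/2}_{ij})-\frac{h_{ii}+h_{jj}}2+\xi^\ell_{ij}+O(\eta_\ell^2)\Big\}.\tag{13}$$

The fraction equals $C_{ij}^{\ell+1/2}$.

**Regular pairs.** For large $\Lambda$, set $\ell_0=\lceil\log^4\Lambda\rceil$. Call $(i,j)$ *regular* if, for all $\ell\ge\ell_0$,

$$\Big|\sum_{\ell_0\le v<\ell}\xi^v_{ij}\Big|\le\frac1{\log\Lambda},\qquad \Big|\sum_{v<\ell}(G^v_{ii}-1)\Big|\le\frac{\ell}{\log\Lambda},\qquad \Big|\sum_{v<\ell}(G^v_{jj}-1)\Big|\le\frac{\ell}{\log\Lambda}.$$

Apply the maximal Azuma–Hoeffding inequality to the first condition, using $\sum_{v\ge\ell_0}\eta_v^2\le1/\ell_0$. Apply Azuma–Hoeffding and a union bound over $\ell$ to the others. Each pair is then irregular with probability at most $e^{-(\log\Lambda)^2/c}$. For a regular pair and $\ell\ge\ell_0$,

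$$K^\ell_{ii}=(1+o(1))D_\ell+am\alpha^2\sum_{v<\ell}A^v_{ii},\tag{14}$$

uniformly as $\Lambda\to\infty$, and likewise for $j$.

### A.3. From cosines to expert usage

Let $\rho^\ell_n$ be the average of $C^\ell_{ij}$ over $i,j\le n$ in one sequence. Let $\chi^\ell_n$ be the same average with $i$ and $j$ in two independent sequences. Positive semidefiniteness gives $2\chi^\ell_n\le\rho^\ell_n+\tilde\rho^\ell_n$, where $\tilde\rho$ refers to the second sequence.

As in [13], Mehler's formula expresses the conditional covariance of the events "$i$ selects $e$" and "$j$ selects $e$" as $\sum_{n\ge1}c_n(C^{\ell+1/2}_{ij})^n$, with $c_n\ge0$ and $\sum c_n\le1$. Given the other logits, selection means that $g_e$ exceeds a finite threshold. So $\mathbb E[g_e\mathbf 1\{e\text{ selected}\}]>0$, and $c_1>0$. The covariance is thus $\asymp C^{\ell+1/2}_{ij}\asymp C^{\ell+1}_{ij}$.

The conditional mean of $u_e^\ell$ is $1/E$. Summing over pairs and using $\mathbb E\chi\le\mathbb E\rho$, we obtain

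$$\mathcal I\asymp\max_{1\le\ell\le L}\Big(\mathbb E\chi^\ell_T+\frac1B\,\mathbb E\rho^\ell_T\Big).\tag{15}$$

### A.4. Rotary attention is close to a running mean

**Lemma 4 (Attention estimates)** *The following hold for every value of $K^\ell$.*

*(a) $\mathbb E_z[S_{ii'}S_{jj'}]\asymp1/(ij)$.*

*(b) There is a deterministic sequence $\delta_i\to0$ such that $|\mathcal A_\ell(ff^\top)_{ij}-(Uf)_i(Uf)_j|\le\delta_i+\delta_j$ for all $f\in[0,1]^T$.*

*(c) For $\sigma\in[0,1)$ and $\beta>0$ there is an $n_0$ such that $f_i=\max(i,n_0)^{-\sigma}$ satisfies $\mathcal A_\ell(ff^\top)\le(\frac1{1-\sigma}+\beta)^2ff^\top$ entrywise.*

**Proof** (a) By Jensen's inequality, $iS_{ii'}\le\exp(z_{ii'}-\frac1i\sum_{n\le i}z_{in})$. The exponent is a centered Gaussian with variance at most $4\tau^2$. Hence $\|S_{ii'}\|_{L^2}\le c/i$, and Cauchy–Schwarz gives the upper bound. Also

$$\mathbb E\log(iS_{ii'})=-\mathbb E\log\frac1i\sum_{n\le i}e^{z_{in}}\ge-\tau^2/2.$$

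Another use of Jensen gives $ij\,\mathbb E[S_{ii'}S_{jj'}]\ge e^{-\tau^2}$.

(b) The variables $X_n=e^{z_{in}-\tau^2/2}$ have mean one, and $|\mathrm{Cov}(X_n,X_{n'})|\le c|\omega(n-n')|$. Put

$$\bar X=\frac1i\sum_{n\le i}X_n,\qquad N=\frac1i\sum_{n\le i}X_n\big(f_n-(Uf)_i\big).$$

Both $\bar X-1$ and $N$ are centered, with variance at most $\frac ci\sum_{0\le n<i}|\omega(n)|$. This tends to zero, because $\omega(n)\to0$ by the Riemann–Lebesgue lemma.

The difference $\Delta=(Sf)_i-(Uf)_i=N/\bar X$ satisfies $|\Delta|\le1$ and $\Delta=N+\Delta(1-\bar X)$. Hence $\|\Delta\|_{L^2}\le\delta_i$ for a sequence $\delta_i\to0$, which proves (b).

(c) By Cauchy–Schwarz it suffices to show $\|(Sf)_i\|_{L^2}\le(\frac1{1-\sigma}+\beta)f_i$. For $i\le n_0$ we have $(Sf)_i=f_i$.

For $i>n_0$, split the sum at $\kappa i$, with $\kappa\in(0,1)$. By the bound on $\|S_{ii'}\|_{L^2}$, the first part has norm at most $c\kappa^{1-\sigma}i^{-\sigma}$. By the bound on $\Delta$, the second has norm at most $(Uf)_i+\delta_i(\kappa i)^{-\sigma}$. Finally $(Uf)_i\le i^{-\sigma}/(1-\sigma)$. Choose $\kappa$ small and then $n_0$ large. ■

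## Appendix B. Cosines grow no faster than the linear rate

**Lemma 5 (Upper bound)** *Fix $\sigma\in[0,1)$ and $r_0,r_1\ge0$ with $r_0>a-\mu$ and $r_1>a(1-\sigma)^{-2}-\mu$. For large $\Lambda$, all $n\le T$ and all $\ell$,*

$$\mathbb E\chi^\ell_n\le(\log\Lambda)^c\Big[\big(q+e^{-(\log\Lambda)^2/c}\big)D_\ell^{r_0}+n^{-2\sigma}D_\ell^{r_1}\Big].\tag{16}$$

*If $\sigma\le1/2$, the same bound holds for $\mathbb E\rho^\ell_n$.*

**Proof** We work with the $n\times n$ block of $C^\ell$ between two sequences, which may coincide.

**Normalization offsets the nonlinearity.** Let $\nu=h_{ij}(1-C^\ell_{ij})$. The full matrix $A^\ell$ is positive semidefinite and $h_{ij}=\sqrt{h_{ii}h_{jj}}$. So the denominator in (13) is at least $1+ah_{ij}A^\ell_{ij}$, and therefore $C^{\ell+1/2}_{ij}\le C^\ell_{ij}+a\nu A^\ell_{ij}$. In particular $1-C^{\ell+1/2}_{ij}\ge1-C^\ell_{ij}-O(\eta_\ell)$. Using (11) and $h_{ii}+h_{jj}\ge2h_{ij}$, we get

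$$C^{\ell+1}_{ij}\le\big(C^\ell_{ij}+a\nu A^\ell_{ij}\big)\exp\{-\mu\nu+\xi^\ell_{ij}+c\eta_\ell^2\}.\tag{17}$$

Gain and damping carry the same factor $\nu$. This allows a linear comparison even where cosines are large.

**Sources.** Let $J$ be the indicator matrix of the pairs that are irregular or carry the same vocabulary item. Write $J=J^0+J'$, where $J^0=e_1e_1^\top$ for distinct sequences and $J^0=I$ for a single sequence. Then $(UJ^0U^\top)_{ij}$ is $1/(ij)$ or $1/\max(i,j)$. Under our assumptions, it is at most $(ij)^{-\sigma}$ in either case. Moreover $\mathbb EJ'_{ij}\le q':=q+e^{-(\log\Lambda)^2/c}$.

Set $\sigma_1=\sigma$ and $Q_1=1$. Choose $\sigma_0\in(0,1)$ with $r_0>a(1-\sigma_0)^{-2}-\mu$, and set

$$Q_0=\max_{i,j\le n}(ij)^{\sigma_0}(UJ'U^\top)_{ij}.$$

Rounding $i$ and $j$ up to powers of two, capped at $n$, costs at most a factor of four. Bounding the maximum by the resulting geometric sum gives $\mathbb EQ_0\le cq'n^{2\sigma_0}$. By construction,

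$$(UJU^\top)_{ij}\le\sum_{u=0,1}Q_u(ij)^{-\sigma_u}.\tag{18}$$

**Comparison.** This step is deterministic. Choose $\beta\in(0,1)$ so small that $b_u=(\frac1{1-\sigma_u}+\beta)^2+\beta$ satisfies

$$(1+\beta)ab_u\le\mu+(1-\beta)r_u\qquad(u=0,1).$$

Let $f^{(u)}$ be the vector of Lemma 4(c) for $\sigma_u$, and put $\Phi^{(u)}=Q_uf^{(u)}f^{(u)\top}$. Lemma 4(a) and (18) give $\mathcal A_\ell(J)\le c_*\sum_u\Phi^{(u)}$ for a constant $c_*$. Hence, whenever $M_0,M_1\ge c_*/\beta$,

$$C^\ell\le J+\sum_uM_u\Phi^{(u)}\quad\Longrightarrow\quad A^\ell\le\sum_ub_uM_u\Phi^{(u)}.\tag{19}$$

The hypothesis of (19) is automatic where $J_{ij}=1$, and it holds at $\ell=0$ because $C^0\le J$. By (17) and (19), it persists if each block multiplies both $M_u$ by $e^{c\eta_\ell}$. So it holds for all $\ell\le\ell_0$ with $M_0=M_1=M:=(\log\Lambda)^c$.

For $\ell\ge\ell_0$ and $J_{ij}=0$, define, with the constant of (17),

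$$W^\ell_{ij}=\exp\sum_{\ell_0\le v<\ell}(\xi^v_{ij}+c\eta_v^2),\qquad M^\ell_u=M\exp\Big(r_u\sum_{\ell_0\le v<\ell}\eta_v\Big).$$

For large $\Lambda$, regularity and (14) give $(1+\beta)^{-1/2}\le W^\ell_{ij}\le(1+\beta)^{1/2}$ and $(1-\beta)\nu\le\eta_\ell$. We claim that

$$C^\ell_{ij}\le W^\ell_{ij}\sum_uM^\ell_u\Phi^{(u)}_{ij}\qquad\text{whenever }J_{ij}=0.$$

This holds at $\ell_0$. If it holds at $\ell$, then (19) gives

$$aA^\ell_{ij}\le W^\ell_{ij}\sum_u\big(\mu+(1-\beta)r_u\big)M^\ell_u\Phi^{(u)}_{ij}.$$

Insert this in (17) and use $[1+\nu(\mu+(1-\beta)r_u)]e^{-\mu\nu}\le e^{r_u\eta_\ell}$. The claim follows at $\ell+1$.

We have shown that, for all $\ell$,

$$C^\ell_{ij}\le J_{ij}+(\log\Lambda)^c\sum_uQ_u(ij)^{-\sigma_u}D_\ell^{r_u}.$$

Average over $i,j\le n$, bound the average of $J$ by (18), and take expectations. ■

## Appendix C. The linear rate is attained

For $x,y\ge0$, define

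$$\Psi(x,y)=\inf_{\sigma<1}\Big\{y\Big(\frac a{(1-\sigma)^2}-\mu\Big)-2\sigma x\Big\}=3(ax^2y)^{1/3}-2x-\mu y.\tag{20}$$

Consider instances with $\Lambda\to\infty$ and $\log T/\log\Lambda\to p\in[1,\infty]$. Fix $x\in(0,p)$ and $y>0$. For $u\in[0,1]$, let $i(u)=\lceil T\Lambda^{-(1-u)x}\rceil$. Let $\ell(u)$ be the first layer with $D_\ell\ge D_{\ell_0}\Lambda^{uy}$.

**Lemma 6 (Growth along a path)** *For every $\epsilon>0$ there is a $\delta\in(0,1)$ such that, with probability tending to one,*

$$\rho^{\ell(1)}_T\ge\delta\min\big\{1,\ \Lambda^{\Psi(x,y)-\epsilon}\rho^{\ell_0}_{i(0)}\big\}.\tag{21}$$

*If $\sup_u\mathbb E\rho^{\ell(u)}_{i(u)}=o(1/\log\Lambda)$, then with probability tending to one we also have*

$$\chi^{\ell(1)}_T\ge\Lambda^{\Psi(x,y)-\epsilon}\chi^{\ell_0}_{i(0)}.\tag{22}$$

**Proof** We again take two sequences that may coincide, and write $\chi$ for the average cosine between them. Fix a large $R$, and cut $[0,1]$ into $M=\lfloor\log\Lambda/R\rfloor$ equal pieces. One piece runs from $(i_0,\ell_1)$ to $(i_1,\ell_2)$, where $i_0\to\infty$, $\ell_1\ge\ell_0$, and

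$$\log(i_1/i_0)=Rx+o(1),\qquad\log(D_{\ell_2}/D_{\ell_1})=Ry+o(1).$$

By Markov's inequality and a union bound, with probability tending to one every piece has at most $i_1^2/\Lambda$ irregular pairs in $[1,i_1]^2$. On this event we will show, for suitable $R$ and $\delta$, that

$$\rho^{\ell_2}_{i_1}\le\delta\text{ in both sequences}\quad\Longrightarrow\quad\chi^{\ell_2}_{i_1}\ge\Gamma\chi^{\ell_1}_{i_0},\qquad\Gamma:=e^{R(\Psi(x,y)-\epsilon/2)}.\tag{23}$$

Assume the left side. In the next three steps, $o(1)$ denotes a uniform error that vanishes as $\delta\to0$ and $\Lambda\to\infty$ with $R$ fixed.

**Seeding.** Let $\ell_*$ be the first layer with $D_{\ell_*}\ge eD_{\ell_1}$. Put $t_\ell=\log(D_\ell/D_{\ell_*})$ and $\chi_0=\chi^{\ell_1}_{i_0}$. Define

$$f_n(i)=\mathbf 1\{i\ge i_0\}\,\frac{i_0}i\,\frac{\log^n(i/i_0)}{n!}\in[0,1].$$

For $\ell_1\le v<\ell_*$, (12) gives $\chi^v_{i_0}\ge\chi_0/c$. Lemma 4(a) then gives $A^v_{ij}\ge c^{-1}\chi_0f_0(i)f_0(j)$. Summing the increments in (10) yields

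$$C^{\ell_*}_{ij}\ge c_0\chi_0f_0(i)f_0(j),\tag{24}$$

where $c_0>0$ does not depend on $R$.

**A small endpoint makes the whole piece nearly linear.** Take $i\in[i_0,i_1]$ and $v\le\ell_2$. By Lemma 4(a), nonnegativity and (12),

$$A^v_{ii}\le c\rho^v_i\le c\delta\,(i_1/i_0)^2D_{\ell_2}/D_v.$$

So $A^v_{ii}=o(1)$ for $\ell_1\le v\le\ell_2$. Since $A^v_{ii}\le1$, it is also bounded by the square root of the right side. Together with $m\alpha^2\sum_{v<\ell}D_v^{-1/2}\le cD_\ell^{1/2}$, this shows that the last term of (14) is $o(D_\ell)$ for $\ell_1\le\ell\le\ell_2$.

For regular pairs in $[i_0,i_1]^2$, each of $h_{ii},h_{jj},h_{ij}$ is therefore $(1+o(1))\eta_\ell$. Iterate (13), using $w\ge1-\mu$ and regularity. For $\ell_*\le\ell\le\ell_2$ we obtain

$$C^\ell_{ij}\ge(1-o(1))\Big[e^{-\mu t_\ell}C^{\ell_*}_{ij}+a\sum_{\ell_*\le v<\ell}\eta_ve^{-\mu(t_\ell-t_v)}A^v_{ij}\Big].\tag{25}$$

**Iteration.** We claim that for each fixed $n$, all regular pairs in $[1,i_1]^2$, and $\ell_*\le\ell\le\ell_2$,

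$$C^\ell_{ij}\ge c_0\chi_0\Big[e^{-\mu t_\ell}\frac{(at_\ell)^n}{n!}f_n(i)f_n(j)-o(1)\Big].\tag{26}$$

This is trivial if $\min(i,j)<i_0$, so let $i,j\ge i_0$. The case $n=0$ follows from (24) and (25).

Suppose (26) holds for $n$. A Riemann sum gives $Uf_n=f_{n+1}+o(1)$ on $[i_0,i_1]$. So Lemma 4(b) gives $\mathcal A_v(f_nf_n^\top)_{ij}=f_{n+1}(i)f_{n+1}(j)+o(1)$. By Lemma 4(a), irregular pairs have total weight $o(1)$ in $\mathcal A_v$. Hence

$$A^v_{ij}\ge c_0\chi_0\Big[e^{-\mu t_v}\frac{(at_v)^n}{n!}f_{n+1}(i)f_{n+1}(j)-o(1)\Big].$$

The sum in (25) is now a Riemann sum in $t_v$, and it gives (26) for $n+1$.

Average (26) over $[1,i_1]^2$ at $\ell_2$, where $t_{\ell_2}=Ry-1+o(1)$:

$$\chi^{\ell_2}_{i_1}\ge c_0\chi_0\Big[e^{-\mu(Ry-1)}\frac{(a(Ry-1))^n}{n!}\Big(e^{-Rx}\frac{(Rx)^{n+1}}{(n+1)!}\Big)^2-o(1)\Big].$$

Take $n=\lfloor R(ax^2y)^{1/3}\rfloor$. By Stirling's formula, the main term in the bracket is $\exp(R\Psi(x,y)+O(\log R))$. Choose $R$ so that it exceeds $2\Gamma/c_0$. Then choose $\delta$ small and $\Lambda$ large. This proves (23).

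**Chaining.** For a single sequence, (23) implies $\rho^{\ell_2}_{i_1}\ge\min\{\delta,\Gamma\rho^{\ell_1}_{i_0}\}$. Since $\rho\le1$, iterating over the $M$ pieces gives $\rho^{\ell(1)}_T\ge\delta\min\{1,\Gamma^M\rho^{\ell_0}_{i(0)}\}$. As $\Gamma^M=\Lambda^{\Psi(x,y)-\epsilon/2+o(1)}$, this proves (21).

Under the extra hypothesis, Markov's inequality shows that the left side of (23) holds for all $M$ pieces with probability tending to one. This proves (22). ■

## Appendix D. Proofs of Theorems 1 and 2

By (12) with $v=0$ and $\ell=1$, and by (15),

$$\mathcal I\ge c^{-1}\Big(q+\frac1{T^2}+\frac1{BT}\Big).\tag{27}$$

Thus $\mathcal I$ and $V$ both lie in $[c^{-1}\Lambda^{-2},1]$, and all claims are trivial for bounded $\Lambda$. By passing to subsequences, it suffices for Theorem 1 to prove $\mathcal I=\Lambda^{o(1)}V$ when $\Lambda\to\infty$ and

$$\log_\Lambda T\to p,\qquad\log_\Lambda(1/q)\to\zeta,\qquad\log_\Lambda D\to t.$$

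The limits may be infinite, and $\min(p,\zeta)=1$. Both $\mathcal I$ and $V$ are nondecreasing in $L$ at fixed $\alpha$. Since $D_{\ell+1}\le2D_\ell$, we can truncate the network to any smaller value of $t$.

### D.1. The shape of $V$

If $p$ and $t$ are finite, then $\log_\Lambda F_1$ and $\log_\Lambda F_{1/2}$ tend to the infima of $tr(\sigma)-2p\sigma$ over $[0,1)$ and $[0,1/2]$. These infima are continuous in $(p,t)$. If $p=\infty$ and $t<\infty$, both $F_1$ and $F_{1/2}$ are $o(q)$.

**Subcritical case.** Let $\lambda<1$, and put $\sigma_\lambda=1-\sqrt\lambda$ and $t_c=\infty$. The function $r$ vanishes up to $\sigma_\lambda$ and has slope at least $2a$ afterwards. Hence

$$F_1\le T^{-2\sigma_\lambda},\qquad F_{1/2}\le T^{-\min(1,2\sigma_\lambda)},\qquad\text{with equality when }D\ge T^{1/a}.\tag{28}$$

In particular $V\asymp q$ if $p=\infty$.

**Supercritical case.** Let $\lambda>1$. On $[0,1)$, the function $r(\sigma)-\sigma r'(\sigma)=a(1-3\sigma)(1-\sigma)^{-3}-\mu$ is strictly decreasing. It is positive at $0$ and negative at $1/3$, so its only zero is $\sigma_*$. Consequently

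$$\max_{0\le\sigma<1}\frac{2\sigma}{r(\sigma)}=\frac{2\sigma_*}{r(\sigma_*)}=\frac2{r'(\sigma_*)}=\theta<\frac1a.\tag{29}$$

Put $t_c=\min\{p\theta,\zeta/(a-\mu)\}<\infty$. By (29), the limit of $\log_\Lambda V$ tends to zero as $t\uparrow t_c$, and equals zero for $t\ge t_c$.

### D.2. Proof of Theorem 1

**Upper bound.** Suppose $t<\infty$. Apply Lemma 5 with $n=T$ to the two terms of (15). Let $r_0\downarrow r(0)$ and $r_1\downarrow r(\sigma)$, and optimize over fixed $\sigma$. This gives $\mathcal I\le\Lambda^{o(1)}V$. The irregular pairs contribute a negligible term because $V\ge\Lambda^{-2}$.

Suppose $t=\infty$. If $\lambda>1$, then $V=\Lambda^{o(1)}$ and there is nothing to prove. If $\lambda<1$, apply Lemma 5 with $r_0=r_1=0$ and $\sigma<\sigma_\lambda$, and compare with (28).

**Reductions for the lower bound.** By truncation and App. D.1, we may assume $t<t_c$, so that $t$ is finite. The only exception is $\lambda<1$ with $p=\infty$, which (27) settles. If $t=0$, then (27) also suffices. So assume $0<t<t_c$.

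Take $x\in(0,p)$ and $y\in(0,t)$. Since $D_{\ell_0}=\Lambda^{o(1)}$, the path of Lemma 6 ends before layer $L$.

We check the extra hypothesis of that lemma. As $t<t_c$, we can choose $\sigma\in(0,1/2]$ and admissible $r_0,r_1$ in Lemma 5 with $tr_0<\zeta$ and $tr_1<2p\sigma$. Along the path, the first term of (16) is polynomially small in $\Lambda$. The second has exponent

$$uyr_1-2\sigma\big(p-(1-u)x\big).$$

This is affine in $u$ and negative at both ends, or is $-\infty$ when $p=\infty$. So both (21) and (22) apply. We now recover the three terms of $V$.

**Repeated tokens.** For $\lambda<1$, use (27). For $\lambda>1$, take $x=ay$, which is less than $p$ by (29). Then $\Psi(x,y)=(a-\mu)y$.

We claim that $\chi^0_{i(0)}\ge q/\log\Lambda$ with probability tending to one. If $q\,i(0)^2\le\log\Lambda$, the pair of start tokens already gives this. Otherwise let $n=i(0)-1$. The number of matches between the remaining tokens of the two prefixes has mean $n^2q\to\infty$, and variance at most

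$$n^2q+2n^3\sum_w\pi_w^3\le n^2q+2(n^2q)^{3/2}.$$

Chebyshev's inequality proves the claim. By (12), with probability tending to one,

$$\chi^{\ell_0}_{i(0)}\ge q\Lambda^{-o(1)}.\tag{30}$$

Apply (22) and (15), and let $y\uparrow t$. This gives $\mathcal I\ge\Lambda^{-o(1)}qD^{r(0)}$.

For the other two terms we may assume $p<\infty$. We use Sion's minimax theorem [12] in the following form: if a continuous function is affine in one argument, on a compact convex set, and convex in the other, on an interval, then the maximum and the infimum commute.

**Start token.** By (12), $\chi^{\ell_0}_{i(0)}\ge\Lambda^{-o(1)}i(0)^{-2}$. Apply (22) and let $x\uparrow p$. The resulting exponent is

$$\max_{0\le y\le t}\Psi(p,y)=\inf_{\sigma<1}\{tr(\sigma)-2p\sigma\}.$$

The infimum is negative because $t<t_c$, so negative $\sigma$ play no role. Hence $\mathcal I\ge\Lambda^{-o(1)}F_1$.

**Self-overlap.** We always have $\rho^{\ell_0}_{i(0)}\ge1/i(0)=\Lambda^{x-p+o(1)}$. Apply (21) and optimize:

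$$\max_{0\le x\le p,\ 0\le y\le t}\{x-p+\Psi(x,y)\}=\inf_{\sigma<1}\{tr(\sigma)-p\min(2\sigma,1)\}.\tag{31}$$

Negative $\sigma$ again play no role, and $\sigma>1/2$ is no better than $\sigma=1/2$. So (15) gives $\mathcal I\ge\Lambda^{-o(1)}F_{1/2}/B$. Together, the three bounds give $\mathcal I\ge\Lambda^{-o(1)}V$. □

### D.3. Proof of Theorem 2

Part (i) follows from Theorem 1 and (28).

For (ii), suppose first that $D\le D_c^{1-\epsilon}$. Then $qD^{a-\mu}\le q^\epsilon$ and $F_1\le F_{1/2}\le T^{-2\sigma_*\epsilon}$. If instead $D\ge D_c$, then either $qD^{a-\mu}\ge1$ or, by (29), $F_1\ge1$, so $V=1$. Theorem 1 now gives the first two claims.

For the last claim, it suffices to show that $B\mathcal I$ stays bounded below along each of the subsequences considered above. By truncation, take $t=(1+\epsilon)t_c$.

If $t_c=p\theta$, the function minimized in (31) is positive for every $\sigma<1$ and diverges at both ends of that interval. So the maximum in (31) is positive. By (21), for some fixed $\delta>0$ and some $\ell\le L$, we have $\rho^\ell_T\ge\delta$ with probability tending to one.

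Otherwise $t_c=\zeta/(a-\mu)<p\theta$. Choose $y\in(t_c,\min\{t,p\theta\})$ and $x=ay<p$, so that $\Psi(x,y)>\zeta$. The proof of (30) applies unchanged. Since $2\chi\le\rho+\tilde\rho$, symmetry gives $\rho^{\ell_0}_{i(0)}\ge q\Lambda^{-o(1)}$ with probability at least $1/2-o(1)$. Then (21) gives $\rho^{\ell(1)}_T\ge\delta$ with probability at least $1/2-o(1)$.

In both cases, (15) gives $\mathcal I\ge1/(cB)$. □
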